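\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=14.5cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\lpl}{LPL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof that the pseudolikelihood identifies\\ a Gibbsian T-tessellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiêu and Adamczyk-Chauvat defined a pseudolikelihood for Gibbs models of T-tessellations. Their main result says that, in an identifiable model with hereditary densities, the true parameter is the strict global maximum of the mean log-pseudolikelihood.

This note proves that result in about one page. The mean is written as a single integral over pairs of tessellations, and the integrand is maximized pointwise. If the maximum is reached, the true and the candidate densities solve the same linear equation. Looking at one merge or flip from a minimal counterexample shows that they coincide.

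The proof carries over to finite point processes, both for Besag's pseudolikelihood and for the logistic regression criterion.
\end{abstract}

\tableofcontents

\section{Introduction}

Gibbsian T-tessellations were introduced by Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{KAMS}. Their likelihood contains an intractable normalizing constant. Kiêu and Adamczyk-Chauvat \cite{KA} therefore proposed a pseudolikelihood built on three local operators: splits, merges and flips. Pseudolikelihood estimates have since served to initialize Monte Carlo maximum likelihood \cite{AKPKS}. The method is justified by \cite[Proposition 3]{KA}: the mean log-pseudolikelihood has a strict global maximum at the true parameter.

The only earlier proof known to me is the original one. It extends the Kullback-Leibler divergence to finite measures and applies it to two families of modified Campbell measures, with separate cases according to domination. The density is then recovered as a product of Papangelou conditional intensities along a path from the empty tessellation. This is the delicate step, because the intensities are known only almost everywhere and the whole path must avoid their exceptional set. It is handled by summing over all tessellations supported by all subsets of a line pattern, with the help of a formula for the subconfigurations of a Poisson process.

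The purpose of this note is to give a proof that needs none of these constructions. The main change is to replace the path by a single step. Tessellations are given a rank, and one considers the least rank at which two densities differ on a set of positive measure. Below that rank they differ only on a null set, and the Georgii-Nguyen-Zessin formula shows that a merge or a flip almost never lands in a null set. That formula, which is needed anyway to compute the mean, is the only probabilistic tool. No result of \cite{KA} is used, nor is the connectedness of the space of T-tessellations assumed.

Several ingredients are borrowed. Measures on pairs of tessellations, and the shortening of a segment by flips, come from \cite[Section 5.1 and Proposition 1]{KAMS}. Combining the Georgii-Nguyen-Zessin formula with a pointwise inequality is standard for point processes \cite{BCD}. So is recovering a hereditary density by induction on the number of points \cite{MW}, and the rank argument adapts this induction. On discrete spaces, the recovery of a distribution from local ratios goes back to Brook \cite{Brook}. Related criteria on such spaces are studied as local scoring rules in \cite{DLP,KT}, and the implicit score entropy of \cite{LME} has the same form as the criterion below.

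Section \ref{sec:tess} recalls the model and proves the main result. Section \ref{sec:pp} deals with point processes. The minimal counterexample argument is given in Appendix \ref{app:unique}. Appendix \ref{app:cancel} is a complement which is not needed for the result of \cite{KA}: it treats a case where the contrast function of that paper is undefined.

\section{The pseudolikelihood of a T-tessellation}
\label{sec:tess}

\subsection{Gibbs models and local operators}

The framework is that of \cite{KAMS,KA}. Let $D$ be a bounded convex polygon. In a polygonal tessellation of $D$, aligned contiguous edges group into maximal \emph{segments}. One speaks of a \emph{T-tessellation} if no two segments are aligned and if every vertex, apart from the corners of $D$, has three edges of which two are aligned. Only internal segments are counted below. Write $\TT$ for the space of T-tessellations with its hitting $\sigma$-algebra, $n(T)$ for the number of segments of $T$, and $T_D$ for the empty tessellation. The local operators are as follows.
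\begin{description}
\item[Split] Insert a chord of a cell as a new segment.
\item[Merge] Delete a segment made of one edge.
\item[Flip] Delete an end edge of a segment made of several edges. The segment that stopped at the inner vertex of this edge is prolonged until it meets another segment or the boundary.
\end{description}
The sets of splits, merges and flips of $T$ are $\mathbb{S}_T$, $\mathbb{M}_T$ and $\mathbb{F}_T$. Splits and merges undo each other, and a flip is undone by a flip. A split is specified by a cell and a line hitting it. The measure $ds$ on $\mathbb{S}_T$ is the counting measure on cells times the invariant measure $dl$ on lines.

Let $\mathbf{L}$ be the Poisson process with intensity $dl$ on the lines hitting $D$. Let $\TT(L)$ be the finite set of T-tessellations whose set of supporting lines is $L$. The completely random T-tessellation has distribution
\[
  \mu(A)=Z^{-1}\mean\sum_{T\in\TT(\mathbf{L})} I_A(T),
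\]
where the normalizing constant $Z$ is finite \cite{Kahn,KAMS}. As usual, the null set of line patterns that are not in general position is discarded.

Define a measure $\kappa$ on $\TT\times\TT$ by setting, for measurable $\phi\geq0$,
\begin{equation}\label{eq:forward}
  \int\phi\,d\kappa=\int_\TT\Bigl(\int_{\mathbb{S}_U}\phi(U,sU)\,ds
  +\sum_{f\in\mathbb{F}_U}\phi(U,fU)\Bigr)\,\mu(dU).
\end{equation}
It is carried by the \emph{linked} pairs $(U,T)$, those where $T$ is obtained from $U$ by a split or a flip. The Georgii-Nguyen-Zessin formulae for $\mu$ \cite[Corollaries 2 and 3]{KAMS} add up to
\begin{equation}\label{eq:backward}
  \int\phi\,d\kappa=\int_\TT\ \sum_{o\in\mathbb{M}_T\cup\mathbb{F}_T}\phi(oT,T)\,\mu(dT).
\end{equation}
Here is the reason. Choosing $T\in\TT(L)$ and a merge of $T$ amounts to choosing a line $l\in L$, a tessellation $U\in\TT(L\setminus\{l\})$ and a cell of $U$ hit by $l$. Mecke's formula $\mean\sum_{l\in\mathbf{L}}F(l,\mathbf{L}\setminus\{l\})=\mean\int F(l,\mathbf{L})\,dl$ thus turns the merge term of \eqref{eq:backward} into the split term of \eqref{eq:forward}. The flip terms agree because $(f,T)\mapsto(f^{-1},fT)$ is an involution which preserves the supporting lines.

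A probability density $h$ with respect to $\mu$ is \emph{hereditary} if $h(U)=0$ implies $h(T)=0$ for every linked pair $(U,T)$. Densities will be compared by means of the following uniqueness statement, proved in Appendix \ref{app:unique}.

\begin{proposition}\label{prop:unique}
Let $\lambda:\TT\times\TT\to\R$ and $g:\TT\to\R$ be measurable functions such that
\[
  g(T)=\lambda(U,T)\,g(U)\quad\text{for $\kappa$-almost all }(U,T).
\]
If $g(T_D)=0$, then $g=0$ $\mu$-almost everywhere.
\end{proposition}

\subsection{The criterion and its strict maximum}

Let $P_\theta=h_\theta\mu$, $\theta\in\Theta$, be distributions with hereditary densities. Assume that the model is identifiable: $h_\theta=h_{\theta^*}$ $\mu$-almost everywhere only if $\theta=\theta^*$. The densities may vanish, and their supports may depend on $\theta$. On linked pairs, the split and flip Papangelou conditional intensities form a single function
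\[
  \lambda_\theta(U,T)=h_\theta(T)/h_\theta(U),\qquad\text{with }0/0=0.
\]
By heredity it is finite, and every linked pair satisfies
\begin{equation}\label{eq:linear}
  h_\theta(T)=\lambda_\theta(U,T)\,h_\theta(U).
\end{equation}
The conventions $\log0=-\infty$ and $0\cdot(\pm\infty)=0$ are used throughout.

\begin{definition}
The log-pseudolikelihood of $\theta$ given $T$ is
\begin{equation}\label{eq:lpl}
  \lpl(\theta|T)=\sum_{o\in\mathbb{M}_T\cup\mathbb{F}_T}\log\lambda_\theta(oT,T)
  -\int_{\mathbb{S}_T}\lambda_\theta(T,sT)\,ds
  -\sum_{f\in\mathbb{F}_T}\lambda_\theta(T,fT).
\end{equation}
\end{definition}

This is the criterion of \cite{KA}, where the logarithms are displayed as $-\log(h_\theta(oT)/h_\theta(T))$. The form \eqref{eq:lpl} is the one that enters the contrast function of \cite{KA}, and it remains meaningful when $h_\theta(T)=0$.

As in \cite{KA}, the mean of \eqref{eq:lpl} is computed term by term; it is the quantity called $M_{\rm s}+M_{\rm f}$ there. That is, positive and negative terms are averaged separately, and the mean is defined in $[-\infty,+\infty]$ unless both averages are infinite. The main result can now be stated.

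\begin{proposition}[Kiêu and Adamczyk-Chauvat]\label{prop:main}
Let $\mathbf{T}\sim P_{\theta^*}$ and $\theta\neq\theta^*$. Then
\[
  \mean_{\theta^*}\lpl(\theta|\mathbf{T})<\mean_{\theta^*}\lpl(\theta^*|\mathbf{T}),
\]
provided that the two means are defined and are not the same infinity.
\end{proposition}

The proviso is tacit in \cite{KA}, where the two means are subtracted. Example \ref{ex:infinite} shows that it cannot be omitted.

\begin{proof}
Put $h=h_{\theta^*}$. Apply \eqref{eq:backward} to the first sum in \eqref{eq:lpl}, and \eqref{eq:forward} to the other two terms:
\begin{equation}\label{eq:mean}
  \mean_{\theta^*}\lpl(\theta|\mathbf{T})
  =\int\bigl(h(T)\log\lambda_\theta(U,T)-h(U)\,\lambda_\theta(U,T)\bigr)\,\kappa(dU,dT).
\end{equation}
Fix a linked pair and set $a=h(T)$, $b=h(U)$. On $[0,\infty)$, the function $y\mapsto a\log y-by$ is maximal exactly at the solutions of $by=a$. Indeed, if $b>0$, its derivative has the sign of $a-by$. If $b=0$, then $a=0$ by heredity and the function is constant. By \eqref{eq:linear}, $y=\lambda_{\theta^*}(U,T)$ is a solution. So the integrand of \eqref{eq:mean} is largest at $\theta^*$, and the weak inequality follows.

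Suppose that the two means are equal. They are then finite, so the two integrands agree $\kappa$-almost everywhere. Hence
\begin{equation}\label{eq:same}
  h(T)=\lambda_\theta(U,T)\,h(U)\quad\text{for $\kappa$-almost all }(U,T).
\end{equation}
By \eqref{eq:linear}, $h_\theta$ solves the same linear equation. Since $h_\theta$ has integral one, Proposition \ref{prop:unique} gives $h_\theta(T_D)\neq0$. Now apply that proposition to $g=h-c\,h_\theta$, where $c=h(T_D)/h_\theta(T_D)$. It yields $h=c\,h_\theta$ $\mu$-almost everywhere. Integration gives $c=1$, and identifiability gives $\theta=\theta^*$, a contradiction.
\end{proof}

\begin{example}\label{ex:infinite}
Take a function $q\geq1$ on the lines hitting $D$, with $\int q\,dl<\infty$ and $\int q\log q\,dl=\infty$. Let $T_l$ be the tessellation whose only segment lies on $l$. For $\theta\in\R$, let $h_\theta$ be proportional to the function equal to $1$ at $T_D$, to $e^\theta q(l)$ at $T_l$, and to $0$ elsewhere. This model is hereditary and identifiable. The value $\lpl(\theta|T_D)$ is finite and $\lpl(\theta|T_l)=\theta+\log q(l)$. So the mean log-pseudolikelihood is $+\infty$ for every $\theta$.
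\end{example}

\section{The case of point processes}
\label{sec:pp}

\subsection{Besag's pseudolikelihood}

Now let $\mu$ be the distribution of the unit Poisson point process on a compact domain $D$. Mecke's formula provides the counterparts of \eqref{eq:forward} and \eqref{eq:backward}:
\[
  \int\phi\,d\kappa=\int\!\!\int_D\phi(U,U\cup\{x\})\,dx\,\mu(dU)
  =\int\sum_{x\in X}\phi(X\setminus\{x\},X)\,\mu(dX).
\]
The proof of Proposition \ref{prop:unique} applies with the number of points as the rank. Proposition \ref{prop:main} therefore holds, with the same proof, for Besag's criterion \cite{Besag}
\[
  \sum_{x\in X}\log\lambda_\theta(X\setminus\{x\},X)-\int_D\lambda_\theta(X,X\cup\{x\})\,dx.
\]

\subsection{The logistic regression criterion}

Let $\mathbf{Y}$ be a point process independent of $\mathbf{X}\sim P_{\theta^*}$, with integrable intensity $\rho>0$. The criterion of Baddeley et al.\ \cite{BCRW}, also discussed in \cite[Section 3.3]{KA}, is
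\[
  \sum_{x\in\mathbf{X}}\log\frac{\lambda_\theta(\mathbf{X}\setminus\{x\},\mathbf{X})}
  {\lambda_\theta(\mathbf{X}\setminus\{x\},\mathbf{X})+\rho(x)}
  +\sum_{x\in\mathbf{Y}}\log\frac{\rho(x)}{\lambda_\theta(\mathbf{X},\mathbf{X}\cup\{x\})+\rho(x)}.
\]
All its terms are non-positive. With $a$ and $b$ as above, $y=\lambda_\theta$ and $\rho$ evaluated at the added point, its mean is the $\kappa$-integral of
\[
  a\log\frac{y}{y+\rho}+b\rho\log\frac{\rho}{y+\rho}.
\]
The derivative in $y$ is $\rho(a-by)/(y(y+\rho))$, which again has the sign of $a-by$. The proof of Proposition \ref{prop:main} thus shows that $\theta^*$ is the strict global maximum of the mean, as soon as the mean is finite at $\theta^*$.

\section{Conclusion}

Two properties of T-tessellations were used. The reference measure satisfies an identity exchanging the local operators with their inverses. Every non-empty configuration has an inverse operator that lowers a rank, taken in a countable well-ordered set. The conclusion of \cite{KA} asks about other random spatial structures. For any structure with these two properties, the analogue of \eqref{eq:lpl} satisfies Proposition \ref{prop:main} in every identifiable hereditary model.

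\appendix

\section{A solution is determined by its value at the empty tessellation}
\label{app:unique}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Let $e(T)$ be the least number of edges in a segment of $T$, with $e(T_D)=0$. Order the ranks $r(T)=(n(T),e(T))\in\mathbb{N}^2$ lexicographically.

Every $T\neq T_D$ has a merge or a flip that lowers its rank. Indeed, take a segment with $e(T)$ edges. If $e(T)=1$, a merge deletes it and lowers $n$. Otherwise, flip one of its end edges. The prolonged segment meets the line of the chosen one only at its new endpoint, so the chosen segment now has $e(T)-1$ edges, while $n$ is unchanged.

Let $N=\{g\neq0\}$, so that $T_D\notin N$, and suppose that $\mu(N)>0$. Let $r_0$ be the least rank with $\mu(N\cap\{r=r_0\})>0$, and put $V=\{r<r_0\}$. Each element of $N\cap\{r=r_0\}$ has a merge or a flip leading into $V$. So \eqref{eq:backward} gives
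\[
  \kappa(V\times N)\geq\mu(N\cap\{r=r_0\})>0.
\]
By minimality $\mu(V\cap N)=0$, so \eqref{eq:forward} gives $\kappa((V\cap N)\times N)=0$. Hence $(V\setminus N)\times N$ has positive $\kappa$-measure. On this set $g(U)=0$ and $g(T)\neq0$, which contradicts $g(T)=\lambda(U,T)g(U)$.
\end{proof}

\section{Extension to means that exist only by cancellation}
\label{app:cancel}

The random variable $\lpl(\theta|\mathbf{T})$ might have an expectation although its positive and negative terms both have infinite means. The contrast $M_{\rm s}+M_{\rm f}$ of \cite{KA} then reads $\infty-\infty$, and the argument of that paper does not apply. A truncation shows that Proposition \ref{prop:main} is still true when both means are read as ordinary expectations in $[-\infty,+\infty]$.

Suppose that $\mean_{\theta^*}\lpl(\theta|\mathbf{T})\geq\mean_{\theta^*}\lpl(\theta^*|\mathbf{T})$, the two sides not being the same infinity. The left side is then not $-\infty$ and the right side is not $+\infty$. So $\lpl(\theta|\mathbf{T})$ is almost surely finite, and $\Delta=\lpl(\theta^*|\mathbf{T})-\lpl(\theta|\mathbf{T})$ satisfies $\mean_{\theta^*}\Delta^+<\infty$ and $\mean_{\theta^*}\Delta\leq0$. Put $h=h_{\theta^*}$. The integrand of \eqref{eq:mean} at $\theta^*$ exceeds the one at $\theta$ by
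\[
  \delta=h(U)\lambda_\theta-h(T)-\ell\geq0,\qquad
  \ell=h(T)\log(\lambda_\theta/\lambda_{\theta^*}),
\]
with $\ell=0$ where $h(T)=0$. It is enough to prove that $\int\delta\,d\kappa=0$, since this gives \eqref{eq:same} and hence $\theta=\theta^*$.

Let
\[
  w(U)=h(U)\Bigl(\int_{\mathbb{S}_U}\lambda_\theta(U,sU)\,ds+\sum_{f\in\mathbb{F}_U}\lambda_\theta(U,fU)\Bigr).
\]
It is finite $\mu$-almost everywhere, because $\lpl(\theta|\mathbf{T})$ is almost surely finite. For integers $j$ and $k$, let $K$ be the set of $T$ such that $n(T)\leq k$ and such that $w\leq j$ at $T$ and at the finitely many tessellations reachable from $T$ by merges and flips. By \eqref{eq:forward} and \eqref{eq:backward}, the tessellations having a merge or a flip into a given null set form a null set. Iterating this from $\{w=\infty\}$ shows that $K$ increases to $\{n\leq k\}$, up to a null set, as $j\to\infty$.

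The set $K$ is stable under merges and flips, so $\kappa(K^c\times K)=0$. On $K\times\TT$, the integral of $h(U)\lambda_\theta$ is at most $j$ by \eqref{eq:forward}. That of $h(T)$ is at most $2(k+1)$ by \eqref{eq:backward}, because $T$ has at most $2n(T)$ merges and flips. Moreover $\ell\leq h(U)\lambda_\theta$. The terms can therefore be integrated separately:
\begin{align*}
  \mean_{\theta^*}[\Delta;\,\mathbf{T}\in K]
  &=\int_{K\times\TT}\bigl(h(U)\lambda_\theta-h(T)\bigr)\,d\kappa-\int_{K\times K}\ell\,d\kappa\\
  &\geq\int_{K\times K}\delta\,d\kappa-\int_{K\times K^c}h(T)\,d\kappa\\
  &\geq\int_{\TT\times K}\delta\,d\kappa-2(k+1)\,P_{\theta^*}\bigl(\{n\leq k+1\}\setminus K\bigr).
\end{align*}
Letting $j\to\infty$ gives
\[
  \mean_{\theta^*}[\Delta;\,n(\mathbf{T})\leq k]\geq
  \int_{\TT\times\{n\leq k\}}\delta\,d\kappa-2(k+1)\,P_{\theta^*}(n=k+1).
\]
The probabilities $P_{\theta^*}(n=k)$ are summable while the harmonic series diverges. So the last term tends to zero along some sequence $k\to\infty$. In the limit, $0\geq\mean_{\theta^*}\Delta\geq\int\delta\,d\kappa\geq0$, as required.

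\end{document}
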